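# The Fluid Model of Dynamic Pricing and Inventory Control with One Shared Capacity Is #P-Hard to Solve to High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the complexity of the continuous time model of Adida and Perakis, in which products with linear demand, linear holding costs and strictly convex production costs share one production capacity, and backorders are forbidden. We keep every coefficient constant in time and use production costs with at most three quadratic pieces. We prove that computing the optimal profit to a prescribed number of binary digits is #P-hard, both for the nominal problem and for its robust counterpart. We also construct instances of polynomial size with $N+2$ products in which the unique optimal policy builds up and runs down one inventory at least $2^{N-2}$ times. When the uncertainty is removed from our robust instances, the optimal policy runs down a single inventory once. The instances use numbers of exponentially different magnitudes, and the hardness concerns high precision only.

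## 1 Introduction

### 1.1 Motivation

Adida and Perakis [1] consider a manufacturer who prices several products and makes them in one facility. They reduce a robust version of this problem to a deterministic fluid model, which they solve by locating the times at which each inventory reaches or leaves its lower bound. They conclude that the robust problem is no harder than the nominal one. They also argue that working in continuous time gives the exact solution while avoiding the large programs produced by a fine time grid. Both conclusions raise the question of how hard the continuous time problem is.

There are good reasons to expect it to be easy. The problem is strictly concave. It has no setup costs, lead times, routing or substitution between products. A single multiplier, the price of capacity, separates it into one-product problems. With constant data one would expect each firm-wide surplus to be sold off, after which nothing changes.

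We show that this expectation is wrong. Suppose that one product starts with excess stock. While the stock lasts, its production is reduced and capacity is cheap. When the stock runs out, the price of capacity steps up. Products that are cheaper to hold anticipate the step: they produce ahead and then live off their stock. Each of these stocks runs out in turn and causes a smaller step, which the still cheaper products anticipate. With suitable costs, every additional product doubles the number of steps. The final steps correspond to subsets of the products, and their slopes record subset sums.

### 1.2 Some Related Literature and Contributions

The one-product problem goes back to Pekelman [12]. The capacitated multi-product model is developed in [1, 2], and the optimality conditions used below are the standard ones for these models.

Linear fluid models have optimal solutions with finitely many pieces under suitable assumptions (Anderson, Nash and Perold [3], Pullan [13]). Weiss [15] gave an exact simplex method, which performs well on large instances [14]. Fleischer and Sethuraman [8] gave an approximation scheme and noted that solutions of polynomial size were not known to exist. Robust fluid models are also commonly justified by reducing them to a problem of the nominal type; see [4, 5].

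The closest lower bounds known to us need a much richer interaction among the variables. Zadeh [16] constructed networks on which minimum cost flow algorithms take exponentially many steps. Klinz and Woeginger [9] and Disser and Skutella [6] proved NP-hardness results for flows over time in networks with transit times. Mairal and Yu [11] constructed an exponentially long path of solutions to a parametric quadratic program with dense coupling. We borrow two general ideas from this work: a variable added at a much smaller scale can multiply the number of breakpoints [11], and an exponentially long trajectory can enumerate subset sums [6]. Here the products communicate through one scalar only, so these constructions do not apply.

This paper makes three contributions. All concern constant coefficients and production costs with at most three quadratic pieces.

1. The optimal policy, nominal or robust, can have $2^{N-2}$ entry times with $N+2$ products (Theorem 1). Any method that lists these times, including that of [1], therefore takes exponential time in the worst case. No complexity assumption is needed.
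2. Computing the optimal profit within $2^{-k}$, with $k$ given in unary, is #P-hard in both cases (Theorem 2). This also covers methods that represent the policy implicitly.
3. The robust instances in these theorems have nominal versions with a single entry time (Theorem 3). Thus the comparison of difficulty in [1] does not hold instance by instance.

### 1.3 Structure of the Paper

Section 2 fixes the notation. Section 3 recalls the model and introduces a simplified problem, which is solved in Section 4. Section 5 adds one product that counts subsets. Section 6 returns to the original model and proves the theorems, and Section 7 concludes.

## 2 Notations and Definitions

**Inputs** (all constant in time)

- $[0,T]$: horizon; $K$: shared capacity;
- $I_i^0$, $h_i$, $f_i(\cdot)$: initial inventory, unit holding cost and production cost of product $i$;
- $\alpha_i,\beta_i$: demand coefficients;
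- $\hat\alpha_i$, $D_i$: half-length of the uncertainty interval and growth rate of the safety stock.

**Outputs**

- $u_i(t)$: production rate;
- $d_i(t)=\alpha_i-\beta_ip_i(t)$: nominal demand rate, used as the control in place of the price $p_i(t)$;
- $I_i(t)$: inventory in excess of the safety stock.

**Definitions**

- An *unconstrained interval* of a product is a maximal interval on which its inventory is positive. Its right endpoint is an *entry time* if the inventory is zero there.
- A function $q$ is an *adjoint* for $(I,h)$ if it is continuous on $(0,T)$ and $q(t)-ht$ is nonincreasing, and constant on each unconstrained interval of $I$.
- An instance is *simple* if its data are rational and each $f_i$ is nonnegative, increasing, strictly convex and continuously differentiable, with at most three quadratic pieces.

## 3 The Model and a Simplified Problem

### 3.1 The Nominal and Robust Problems

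Let $R_i(d)=d(\alpha_i-d)/\beta_i$. Problem $P$ is

$$
\begin{aligned}
\max\ &\sum_i\int_0^T\big(R_i(d_i)-f_i(u_i)-h_iI_i\big)\,dt\\
\text{s.t. }&\dot I_i=u_i-d_i-D_i,\qquad I_i(0)=I_i^0,\qquad I_i\ge0,\\
&\hat\alpha_i\le d_i\le\alpha_i,\qquad u_i\ge0,\qquad \textstyle\sum_iu_i\le K.
\end{aligned}
$$

For $\hat\alpha_i=D_i=0$ this is the nominal problem of [1]. Otherwise it is the robust counterpart of [1, Theorem 2]. Our *robust* instances all have $\hat\alpha_i=1$ and budget of uncertainty $\Gamma_i(t)=t/2$. The safety stock is then $t/2$, so $D_i=1/2$.

The feasible controls form a bounded closed convex subset of $L^2$, and the objective is continuous and strictly concave. A feasible instance therefore has a unique optimal solution.

### 3.2 A Simplified Problem

Fix $N\ge3$ and put

$$
L=64^N,\qquad \varepsilon=L^{-5},\qquad\theta=\varepsilon^{2N+2}.
$$

For $1\le n\le N$ let

$$
h_n=8^{-n},\qquad\lambda_n=h_n^2,\qquad c_n=\varepsilon^n,\qquad w_n=\frac{\lambda_n}{1-\lambda_n}c_n .
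$$

We also set $h_{N+1}=h_N/2$, $\lambda_{N+1}=h_{N+1}^2$ and $\omega=\lambda_{N+1}/(1-\lambda_{N+1})$.

Let $a_1,\dots,a_N>0$ satisfy $\sum_na_n\le\theta$; they are chosen in Section 5. Let $g_n$ be the continuous function that equals the identity on $[-c_n,w_n]$ and has slope $a_n$ elsewhere. Define $\varphi_n$ by $\varphi_n(0)=0$ and $\varphi_n'=g_n^{-1}$. It has three quadratic pieces, each with $\varphi_n''\ge1$.

Problem $Q$ is

$$
\begin{aligned}
\min\ &\int_0^2\Big[\tfrac12\Big(\sum_{n=1}^Nv_n\Big)^2+\sum_{n=1}^N\big(\varphi_n(v_n)+h_nI_n\big)\Big]dt\\
\text{s.t. }&\dot I_n=v_n,\quad I_n\ge0,\quad I_n(2)=0,\quad I_1(0)=c_1,\quad I_n(0)=0\ \ (n\ge2).
\end{aligned}
$$

Here $v_n$ is production in excess of a fixed demand. In Section 6 the first term will be the profit lost by a further product that receives the remaining capacity.

By strong convexity, $Q$ has a unique solution in $L^2$, denoted $(v,I)$ from now on. Put $y=\sum_nv_n$ and $q_n=y+\varphi_n'(v_n)$, so that

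$$
v_n=g_n(q_n-y),\qquad y=\sum_ng_n(q_n-y).\tag{1}
$$

Up to a constant, $y$ is the price of capacity.

### 3.3 Preliminary Results

**Lemma 1.** *The functions $v_n$ can be taken continuous on $(0,2)$, and $q_n$ is an adjoint for $(I_n,h_n)$. In particular, $v_n=0$ at every zero of $I_n$ in $(0,2)$.*

*Proof.* Adding a small multiple of a test function $\chi\ge0$ to $I_n$ gives $\int(q_n\dot\chi+h_n\chi)\ge0$. Equality holds if $\chi$ is supported where $I_n>0$. So $q_n-h_nt$ has a nonincreasing version, constant on each unconstrained interval.

By (1), $y$ and $v$ are continuous functions of $q$, and hence have one-sided limits. Their jumps at any time satisfy

$$
\sum_n\Delta q_n\Delta v_n=(\Delta y)^2+\sum_n\Delta\varphi_n'(v_n)\,\Delta v_n\ge\sum_n(\Delta v_n)^2 .
$$

If $\Delta q_n\ne0$, then $\Delta q_n<0$ and $I_n=0$ at that time, which forces $\Delta v_n\ge0$. The left side is thus nonpositive, and there are no jumps. □

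At each time in $(0,2)$, product $n$ is in one of four states:

- *constrained* if $I_n=0$;
- *low* if $v_n\le-c_n$;
- *high* if $v_n\ge w_n$;
- *elastic* otherwise.

By continuity, a product that is nowhere elastic on an interval keeps one state there. On an interval where every product keeps its state, (1) shows that $y$ is affine, with

$$
\dot y=\frac{\sum_k\gamma_kh_k}{1+\sum_k\gamma_k}.\tag{2}
$$

Here $\gamma_k$ is $0$ for a constrained product, $1$ for an elastic one, and $a_k$ otherwise. In particular, $0\le\dot y\le\theta$ when no product is elastic.

**Lemma 2.** *Let $h>\theta$. If no product $k$ with $h_k>h$ is elastic on an interval $J$, then $y-ht$ is strictly decreasing on $J$.*

*Proof.* Suppose $\Delta y\ge h\Delta t$ over some subinterval. If $h_k\le h$, then $\Delta(q_k-y)\le0$, so $\Delta v_k\le0$. Every other product stays constrained, low or high, so $\Delta v_k\le a_kh_k\Delta t$. Summing gives $\Delta y\le\theta\Delta t$, a contradiction. □

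**Lemma 3.** *We have $|q_n-y|\le1$ for all $n$. Product 1 has exactly one unconstrained interval $[0,e_1)$. On it $q_1-y$ is negative and strictly increasing, and $1/2<e_1<3/2$.*

*Proof.* Put $z_n=q_n-y$. By Lemma 2, $y-h_1t$ is strictly decreasing on $(0,2)$. Hence $z_n(t')\ge z_n(t)-1/4$ for $t<t'$ in one unconstrained interval.

Such an interval ends with zero inventory, so $z_n<0$ at times arbitrarily near its right end. Thus $z_n\le1/4$ on it. If it also starts with zero inventory, then similarly $z_n\ge-1/4$. This proves the bound for $n\ge2$, and gives $|\sum_{n\ge2}v_n|\le2\varepsilon c_1$.

On an unconstrained interval of product 1, $z_1$ is strictly increasing and hence negative. Such an interval cannot start with zero inventory, so the only one is $[0,e_1)$. It follows that $y\le c_1$.

At some time in $(0,e_1]\cap(0,2)$ we have $v_1\ge-c_1/2$. Indeed, $e_1$ serves if $e_1<2$, and otherwise $-c_1/2$ is the mean of $v_1$. At that time $q_1\ge-2c_1$. Therefore $z_1\ge-3c_1-1/4\ge-1$ throughout.

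Now $|v_1|\le c_1+\theta$, which gives $e_1>1/2$ and $|y|\le2c_1$. For $t<e_1$ we then have $z_1(t)\le4c_1-h_1(e_1-t)$. So product 1 is low until $e_1-40c_1$, and $e_1\le1+40c_1$. □

**Lemma 4.** *Let $\psi$ be convex. Consider minimizing $\int_0^2(y\dot X+\psi(\dot X)+hX)\,dt$ over $X\ge0$ with $X(0)=X(2)=0$. A feasible $X$ is optimal if $(X,h)$ has a bounded adjoint $q$ with $q-y\in\partial\psi(\dot X)$ almost everywhere.*

*Proof.* The cost of another feasible $\hat X$ exceeds that of $X$ by at least

$$
\int\Big(q\,\tfrac{d}{dt}(\hat X-X)+h(\hat X-X)\Big)dt=\int(\hat X-X)\,d(ht-q)=\int\hat X\,d(ht-q)\ge0.\qquad\square
$$

For $n\ge2$, the inventory $I_n$ satisfies these conditions with $\psi=\varphi_n$ and $h=h_n$. By strict convexity it is the only function that does. We can therefore identify $I_n$ by constructing a candidate from $y$.

## 4 Solution of the Simplified Problem

Throughout this section $y$ is the capacity price of the full problem $Q$, with all $N$ products present. We identify the inventories one at a time.

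### 4.1 Windows and Zones

For $m\le N$ put $s_m=h_m/2$ and

$$
Y_m(x)=\max\{-1,\min\{0,s_mx\}\}.
$$

This step function will be the shape of $y$ near an entry time of product $m$. For $m<N$ and $m<n\le N+1$ define, suppressing the dependence on $m$,

$$
B_n=-\lambda_n/s_m,\qquad C_n=B_n+\lambda_n/h_n,\qquad A_n=C_n-1/h_n .
$$

The line $h_n(x-C_n)$ meets $Y_m$ exactly at $A_n$, $B_n$ and $C_n$, and

$$
\lambda_n(B_n-A_n)=(1-\lambda_n)(C_n-B_n).\tag{3}
$$

Since $s_m\ge4h_n$, we have $\frac34h_n\le C_n<h_n$. It follows that

$$
\begin{aligned}
-L<A_{N+1}<\dots<A_{m+1}&<-1/s_m<B_{m+1}<\dots<B_{N+1}\\
&<0<C_{N+1}<\dots<C_{m+1}<L,
\end{aligned}\tag{4}
$$

and consecutive terms differ by at least $1/L$. The order of the $C_n$ drives the construction: cheaper products will run out of stock earlier, and so be ready to react again.

Let $e$ be an entry time of product $m$; we call $m$ its *level*. Near $e$ we use the local coordinates

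$$
x=\frac{t-e}{c_m},\qquad\tilde y(x)=\frac{y(t)-y(e)}{c_m}.
$$

We attach the following time intervals to $e$:

- the *window* $W(e)$, where $|x|\le L$;
- the *ramp*, where $-1/s_m-L^{-3}\le x\le0$;
- if $m<N$, the *zones of index $n$*, written $\mathcal A_n(e),\mathcal B_n(e),\mathcal C_n(e)$, where $x$ is within $L^{-2}$ of $A_n,B_n,C_n$ respectively.

By (4), the zones of $e$ are disjoint and lie in $W(e)$.

We call $e$ *regular* if $W(e)\subset(0,2)$ and the following hold on $W(e)$: no product $k<m$ is elastic, $v_m<0$ to the left of $e$, and $I_m=0$ to the right of $e$. By Lemma 3, $e_1$ is regular.

**Lemma 5.** *If $e$ is regular of level $m$, then $|\tilde y-Y_m|\le9\varepsilon$ on $W(e)$. Within $W(e)$, product $m$ is low for $x\le-1/s_m-L^{-3}$ and elastic for $-1/s_m+L^{-3}\le x<0$.*

*Proof.* By Lemma 3, each $v_k$ with $k<m$ is within $a_k$ of a constant on $W(e)$, and $|v_k|\le c_k+a_k$ for $k>m$. Hence

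$$
y(t)-y(e)=v_m(t)+r(t),\qquad|r|\le4\varepsilon c_m .
$$

This settles the case $t\ge e$. For $t<e$ we have $q_m(t)=y(e)+h_m(t-e)$, so

$$
v_m=g_m\big(h_m(t-e)-v_m-r\big).
$$

Replacing $g_m$ by the projection $\pi$ onto $[-c_m,w_m]$ changes the right side by at most $\theta$. The number $v^\circ=c_mY_m(x)$ solves $v^\circ=\pi(h_m(t-e)-v^\circ)$. As $\pi$ is nondecreasing, $|v_m-v^\circ|\le|r|+\theta\le5\varepsilon c_m$. This proves the first claim.

For $x<0$, it follows that $(q_m-y)/c_m$ is within $9\varepsilon<L^{-4}$ of $h_mx-Y_m(x)$. The latter equals $-1$ at $x=-1/s_m$ and has slope at least $s_m\ge1/L$. Together with $v_m<0$, this proves the second claim. □

### 4.2 The Response to One Step

The next lemma treats two cases at once.

- For $n\le N$, take $h=h_n$, $g=g_n$ and $(c,w)=(c_n,w_n)$.
- For $n=N+1$, take any $h\in[h_{N+1},h_{N+1}+\theta]$ and $(c,w)=(1,\omega)$. Let $g(z)$ be $-1$, $0$ or $\omega$ according as $z$ is negative, zero or positive.

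**Lemma 6.** *Let $e$ be regular of level $m<N$, and let $m<n\le N+1$. Suppose that no product $k<n$ other than $m$ is elastic on the three zones of index $n$ of $e$. Then there are times $t_1,t_3$, whose local coordinates are within $L^{-3}$ of $A_n,C_n$, and an affine function $q$ of slope $h$, such that:*

*(i) $q=y$ at $t_1$ and $t_3$;*

*(ii) $\int_{t_1}^tg(q-y)$ is positive for $t_1<t<t_3$ and zero for $t=t_3$;*

*(iii) $q-y\ge\varepsilon c_m$ between $\mathcal A_n(e)$ and $\mathcal B_n(e)$, and $q-y\le-\varepsilon c_m$ between $\mathcal B_n(e)$ and $\mathcal C_n(e)$.*

*Proof.* For $|\kappa|\le300\varepsilon$ put

$$
F_\kappa=h(x-C_n)+\kappa-\tilde y,\qquad F^\circ_\kappa=h_n(x-C_n)+\kappa-Y_m .
$$

By Lemma 5 these differ by at most $10\varepsilon$ on the window. Each of the three linear pieces of $F^\circ_\kappa$ has slope at least $h_n$ in absolute value and contains one zero. The zeros are

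$$
A_n-\frac\kappa{h_n},\qquad B_n+\frac\kappa{s_m-h_n},\qquad C_n-\frac\kappa{h_n}.
$$

Call $x$ *exceptional* if it is within $11\varepsilon/h_n$ of one of them. At all other points, $F_\kappa$ has the sign of $F_\kappa^\circ$ and $|F_\kappa|\ge\varepsilon$. The exceptional points lie within $311\varepsilon/h_n\le L^{-3}$ of $A_n$, $B_n$ or $C_n$.

By Lemma 5, product $m$ is not elastic on $\mathcal A_n(e)$ or $\mathcal C_n(e)$. By Lemma 2, $F_\kappa$ is therefore strictly increasing on both zones. It has unique zeros $x_1,x_3$ there, which depend continuously on $\kappa$. If $n=N+1$, formula (2) shows that $F_\kappa$ is affine and decreasing on $\mathcal B_n(e)$. In both cases the function

$$
\Theta(\kappa)=\int_{x_1}^{x_3}g(c_mF_\kappa)\,dx
$$

is continuous.

Compare the integrand, extended by zero, with the function equal to $w$ between the first two zeros of $F^\circ_\kappa$, to $-c$ between the last two, and to zero elsewhere. The difference is at most $3c$ on the exceptional set, which has length $66\varepsilon/h_n$. It is at most $\theta$ elsewhere, because $w_n\le c_n\le\varepsilon c_m$ when $n\le N$. Using (3), we obtain

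$$
\Big|\Theta(\kappa)-(c+w)\,\kappa\Big(\frac1{h_n}+\frac1{s_m-h_n}\Big)\Big|\le\frac{200\,c\,\varepsilon}{h_n}.
$$

Thus $\Theta(-300\varepsilon)<0<\Theta(300\varepsilon)$. Choose a root $\kappa$ and define $q$ by $q-y=c_mF_\kappa$. This gives (i), (iii) and the second part of (ii).

The integrand is positive before the middle exceptional interval and negative after it. Its integral up to that interval is at least $w\ge c/(4L)$. Across the interval the integral changes by at most $44c\varepsilon/h_n<w$. This proves the positivity in (ii). □

### 4.3 Each Product Doubles the Number of Entry Times

**Proposition 1.** *The following hold for $1\le n\le N$.*

*(a) Every entry time of product $n$ is regular.*

*(b) If $n\ge2$, product $n$ has exactly one unconstrained interval for each entry time $e$ of lower level, and no others. This interval starts in $\mathcal A_n(e)$ and ends at a time $e'$ with $W(e')\subset\mathcal C_n(e)$. The product is low between $\mathcal B_n(e)$ and $\mathcal C_n(e)$.*

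*(c) Product $n$ is elastic only on the ramps of its own entry times and on the zones $\mathcal A_n(e),\mathcal B_n(e)$ of entry times $e$ of lower level.*

*Proof.* For $n=1$ this follows from Lemmas 3 and 5. Suppose it holds for all products before $n$.

Call $e'$ in (b) a *child* of $e$. The entry times of levels below $n$ form a tree with root $e_1$. Different children of $e$ have different levels, so their windows lie in different zones of $e$. Consequently two distinct entry times have disjoint windows unless one, say $e'$, descends from the other, $e$. In that case

$$
W(e')\subset\mathcal C_j(e)\quad\text{for some }j\le\operatorname{level}(e').\tag{5}
$$

*Step 1: Lemma 6 applies to every $e$ of level $m<n$.* Products $k<m$ are not elastic on $W(e)$, by regularity. Let $m<k<n$. By (b) and (c), product $k$ is elastic only in zones of index $k$ belonging to entry times $e''$ of level less than $k$. Such a zone misses the zones of index $n$ of $e$:

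- This is clear if $e''=e$ or if the two windows are disjoint.
- If $e''$ descends from $e$, then $W(e'')\subset\mathcal C_j(e)$ with $j<n$.
- If $e$ descends from $e''$, then $W(e)\subset\mathcal C_j(e'')$ with $j\le m<k$.

Let $J(e)=(t_1,t_3)$ be the interval supplied by Lemma 6.

*Step 2: the intervals $J(e)$ are disjoint.* Consider the larger intervals that stretch from $\mathcal A_n(e)$ to $\mathcal C_n(e)$, both zones included. By (4) and (5), the window of any descendant of $e$ of level below $n$ lies to the right of $\mathcal C_n(e)$. So even these larger intervals are disjoint.

*Step 3: no product $k<n$ is elastic outside the intervals $J(e)$.* If $e$ has level $m$, then by (4) the interval $J(e)$ contains the ramp of $e$ and the zones $\mathcal A_k(e),\mathcal B_k(e)$ for $m<k<n$. The claim follows from (c).

*Step 4: identification of $I_n$.* Let $q$ be the affine function of Lemma 6 on each $J(e)$, and let $q=y$ elsewhere. Put $X(t)=\int_0^tg_n(q-y)$. Then $X$ is positive on the intervals $J(e)$ and zero elsewhere. By Step 3 and Lemma 2, $q$ is an adjoint for $(X,h_n)$. Lemma 4 and the remark after it give $X=I_n$ and $q=q_n$.

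The right endpoint $e'$ of $J(e)$ is within $L^{-3}c_m$ of the center of $\mathcal C_n(e)$. Its window has radius $Lc_n\le L^{-4}c_m$. With Lemma 6(iii), this proves (b).

On $\mathcal C_n(e)$ no product $k<n$ is elastic. There $q_n-y$ increases strictly until it vanishes at $e'$, and $I_n=0$ afterwards by Step 2. This proves (a). Lemma 5 and the same monotonicity show that product $n$ is low on the part of $\mathcal C_n(e)$ to the left of the ramp of $e'$. With Lemma 6(iii), this proves (c). □

**Corollary 1.** *Product $N$ has exactly $2^{N-2}$ entry times $e_S$, one for each $S\subseteq\{2,\dots,N-1\}$. Their windows are disjoint. On $W(e_S)$ the products in $S$ are low, and the other products $k<N$ are constrained.*

*Proof.* By Proposition 1(b), entry times of level $N$ correspond to chains of levels $1=m_0<m_1<\dots<m_j=N$. Let $S$ be the set of levels that the chain skips.

Consider passing from $e$, of level $m$, to its child of level $n$. On the child's window, the products $k<m$ keep their states and product $m$ is constrained. The products $m<k<n$ are low, because $B_k<C_n<C_k$. The statement follows by induction along the chain. □

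## 5 Counting Subsets with One More Product

Let $b_2,\dots,b_{N-1}$ be positive integers with sum $b$. Write $b(S)=\sum_{k\in S}b_k$, and define $a(S)$ likewise. For an integer $0\le j\le b$, let

$$
Z_j=\#\{S:\ b(S)>j\}.
$$

Computing $Z_j$ from numbers given in binary is the knapsack counting problem, which is #P-hard (see [7]). Note that $Z_b=0$.

We now choose

$$
\delta=\frac{\theta}{2Lb^2},\qquad a_1=a_N=\delta,\qquad a_k=\frac{\delta\,b_k}{h_k-h_{N+1}}\quad(1<k<N).
$$

Then $a_k\ge\delta$ for all $k$, and $\sum_ka_k\le\theta/b$.

On $W(e_S)$, product $N$ is successively low, elastic and constrained. By (2), the slope of $y$ lies in $[0,\theta]$ during the first and last phases. During the elastic phase it is

$$
\sigma_S=\frac{h_N+\sum_{k\in S}a_kh_k}{2+a(S)}=h_{N+1}+\frac\delta2\cdot\frac{b(S)}{1+a(S)/2}.\tag{6}
$$

This phase is the interval $(e_S-\tau_S,e_S)$, where $\tau_S=c_N/(h_N-\sigma_S)$.

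The last fraction in (6) lies in $[b(S)-\theta,\,b(S)]$. Define the test values

$$
h_j^-=h_{N+1}+\tfrac\delta2\big(j+\tfrac14\big),\qquad h_j^+=h_{N+1}+\tfrac\delta2\big(j+\tfrac34\big).
$$

For either of them, $\sigma_S>h_j^\pm$ if $b(S)>j$, and $\sigma_S<h_j^\pm$ otherwise. All the numbers $\sigma_S$ and $h_j^\pm$ lie in $[h_{N+1},h_{N+1}+\theta]$.

A product with holding cost $h$ gains from producing ahead when the capacity price rises faster than $h$. To measure this gain, let

$$
G(h)=\min\Big\{\int_0^2(y\dot X+hX)\,dt:\ -1\le\dot X\le\omega,\ X\ge0,\ X(0)=X(2)=0\Big\}.
$$

**Proposition 2.** *There is a number $M_0$, independent of $j$, such that*

$$
\Big|\frac{G(h_j^+)-G(h_j^-)}{\delta/4}-M_0-\frac{c_N^2}2Z_j\Big|\le L\theta.\tag{7}
$$

*For $h=h_j^\pm$, the minimum is attained by some $X$ having an adjoint $q$ with $|q-y|\le1$ and $(q-y)\dot X=\max\{y-q,\ \omega(q-y)\}$.*

*Proof.* Write $\lambda=\lambda_{N+1}$. We build $X$ from triangles. Each triangle rises at rate $\omega$ on some $(t_1,t_2)$ and falls at rate $1$ on $(t_2,t_3)$. It returns to zero exactly when

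$$
t_2=\lambda t_1+(1-\lambda)t_3,\tag{8}
$$

and its area is then $\lambda(t_3-t_1)^2/2$.

*Entry times of level $m<N$.* Step 1 of Proposition 1 remains valid for $n=N+1$. So Lemma 6 gives a triangle for every $h\in[h_{N+1},h_{N+1}+\theta]$. We show that its area barely depends on $h$.

By (2), $\tilde y$ is affine on the three zones, with slopes $\mu_1,\mu_3\le\theta$ and $\mu_2\ge s_m-\theta$. A line $\xi+hx$ crosses these pieces at points $x_1,x_2,x_3$ that are affine in $\xi$. Equation (8) determines $\xi$ as a smooth function of $h$. Differentiating in $h$ gives $x_i'=-(\xi'+x_i)/(h-\mu_i)$ and

$$
\frac{\lambda(\xi'+x_1)}{h-\mu_1}+\frac{\xi'+x_2}{\mu_2-h}+\frac{(1-\lambda)(\xi'+x_3)}{h-\mu_3}=0 .
$$

Thus $-\xi'$ is a convex combination of the $x_i$. As $|h-\mu_i|\ge1/L$, we get $|x_i'|\le2L^2$. The derivative of the area is at most $8L^3c_m^2\le1$ in absolute value. So the area is within $\theta$ of its value at $h_{N+1}$. Let $M_0$ be the sum of those values.

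*Entry times of level $N$.* Let $h=h_j^\pm$. If $\sigma_S<h$, we place no triangle in $W(e_S)$.

If $\sigma_S>h$, draw the line of slope $h$ through the graph of $y$ at a time $t_2\in[e_S-\tau_S,e_S]$. It meets the adjacent pieces of the graph at $t_1\le e_S-\tau_S$ and $t_3\ge e_S$. Each of these times is within $2L\theta\tau_S$ of the elastic phase. At the two extreme choices of $t_2$ we have $t_2=t_1$ and $t_2=t_3$, so an intermediate choice satisfies (8).

Since $c_N/h_{N+1}\le\tau_S\le(1+2L\theta)c_N/h_{N+1}$ and $\lambda=h_{N+1}^2$, this triangle has area within $\theta$ of $c_N^2/2$.

*Verification.* The triangles have disjoint supports, by the argument of Step 2. Let $q$ equal the corresponding line on each support and $y$ elsewhere. As in Step 3, the only elastic phases outside the supports are those with $\sigma_S<h$. Hence $y-ht$ decreases on every complementary interval, and $q$ is an adjoint with the stated properties. By Lemma 4, with $\psi$ the indicator of $[-1,\omega]$, the function $X$ is optimal.

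There are $2^{N-1}\le L$ entry times in all. Thus, for both test values,

$$
\Big|\int_0^2X-M_0-\frac{c_N^2}2Z_j\Big|\le L\theta .
$$

Each of the two minimizers is feasible for the other problem, so the difference quotient in (7) lies between their integrals. □

## 6 Complexity of the Nominal and Robust Problems

### 6.1 Choice of Parameters

Fix a test value $h$. Let $D=0$ in the nominal case and $D=1/2$ in the robust case. Put

$$
\bar u=2+D,\qquad\nu=\delta\theta,\qquad\Lambda=\frac4{\nu^2},\qquad\beta=\frac{\nu^2}{2(N+1)\Lambda^2}.
$$

Define $\varphi_{N+1}$ as in Section 3.2, with $c_{N+1}=\nu$, $w_{N+1}=\omega\nu$ and $a_{N+1}=\nu^2$. Instance $P(h)$ has $T=2$, $K=(N+2)\bar u$ and the data in Table 1.

| Product | $\alpha_i$ | $\beta_i$ | $f_i(u)$ | Holding cost |
|---|---|---|---|---|
| $0$ | $16$ | $4$ | $u^2/4$ | $1$ |
| $1\le n\le N$ | $4$ | $\beta$ | $\Lambda u+\varphi_n(u-\bar u)$ | $h_n$ |
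| $N+1$ | $4$ | $\beta$ | $\Lambda u+\varphi_{N+1}(u-\bar u)$ | $h$ |

Table 1: Data of $P(h)$. All initial inventories are zero except $I_1^0=c_1$.

Since $|\varphi_n'(-\bar u)|\le\bar u/\nu^2<\Lambda$, the costs are increasing and the instance is simple. Every number has $O(N^2+\log b)$ bits and is computable in polynomial time. In the robust case, Assumptions 1–4 of [1] hold, since $\hat\alpha_i<\alpha_i/2$, $f_i'(0)<\alpha_i/\beta_i$ and $\sum_i(\hat\alpha_i+D_i)<K$.

### 6.2 A Nearly Optimal Policy

Take $X$ from Proposition 2 and call its adjoint $q_{N+1}$. Put $v_{N+1}=\nu\dot X$. We keep the notation $y=\sum_{n\le N}v_n$. The *reference policy* is

$$
u_n=\bar u+v_n,\quad d_n=2\quad(1\le n\le N+1),\qquad d_0=2-y-v_{N+1},\quad u_0=d_0+D .
$$

It is feasible, uses all the capacity, and holds no inventory of product 0. Let $V(h)$ be the optimal profit of $P(h)$, and let $(u^*,d^*,I^*)$ be the optimal solution.

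**Lemma 7.** *There is a number $V_0$, independent of the test value $h$, such that*

$$
|V(h)-V_0+\nu G(h)|\le4\nu^2.\tag{9}
$$

*Moreover, each of the functions*

$$
d_0^*-(2-y),\qquad u_0^*-(\bar u-y),\qquad u_N^*-(\bar u+v_N),\qquad d_N^*-2\tag{10}
$$

*has $L^2$ norm at most $4\nu$.*

*Proof.* Put $\bar\eta=2-D/2$ and introduce the multipliers

$$
\eta=\bar\eta+y,\qquad Q_0=3+y/2,\qquad Q_n=\Lambda+\bar\eta+q_n\quad(n\ge1).
$$

All of them lie in $[0,2\Lambda]$. In this proof $h_i$ denotes the holding cost in Table 1. Each $Q_i-h_it$ is nonincreasing; for $i=0$ this follows from Lemma 2. For any feasible policy, integration by parts gives

$$
\int(h_iI_i+Q_i\dot I_i)\,dt+Q_i(0)I_i^0=Q_i(2)I_i(2)+\int I_i\,d(h_it-Q_i)\ge0 .
$$

Its profit is therefore at most

$$
\begin{aligned}
\mathcal L(u,d)={}&Q_1(0)c_1+\int\eta K\,dt\\
&+\sum_i\int\Big(R_i(d_i)-Q_i(d_i+D)+(Q_i-\eta)u_i-f_i(u_i)\Big)dt .
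\end{aligned}
$$

Equality holds for the reference policy.

We maximize $\mathcal L$ pointwise and compare with the reference policy.

- The maximizers in $d_0$ and $u_0$ are $2-y$ and $\bar u-y$. The reference policy loses $v_{N+1}^2/2\le\nu^2/2$ on these two terms together.
- For $1\le n\le N$, the maximizer in $u_n$ is $\bar u+v_n$, so nothing is lost.
- For $u_{N+1}$, put $z=q_{N+1}-y$. We have $\max_x\{zx-\varphi_{N+1}(x)\}\le\nu\max\{-z,\omega z\}+\nu^2z^2/2$ and $\varphi_{N+1}(v_{N+1})\le\nu^2/2$. The loss is at most $\nu^2$.
- For $n\ge1$, the maximizer in $d_n$ is $2-\beta Q_n/2$. The total loss is $\sum_n\beta Q_n^2/4\le\nu^2/2$.

Integrating over $[0,2]$, the reference profit is within $4\nu^2$ of $\max\mathcal L$, and hence of $V(h)$.

It also follows that $\mathcal L(u^*,d^*)\ge\max\mathcal L-4\nu^2$. The terms in $d_0$ and $u_0$ have second derivative $-1/2$, and those in $u_N$ and $d_N$ have second derivative at most $-1$. Since $\|\beta Q_N/2\|_2\le\nu$, the bounds on (10) follow.

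Finally, product 0 earns $\text{const}-\bar\eta s-s^2/2$ per unit of time when $d_0=2-s$ and $u_0=d_0+D$. Since $\int v_{N+1}=0$, the reference profit has the form

$$
V_0-\nu\int(y\dot X+hX)\,dt-\int v_{N+1}^2\,dt,
$$

where $V_0$ does not depend on $h$. The last integral lies in $[0,2\nu^2]$, which proves (9). □

### 6.3 Results

**Theorem 1.** *For every $N\ge3$ one can construct, in time polynomial in $N$, a simple nominal instance and a simple robust instance of $P$ with the following properties. There are $N+2$ products, only one of which has initial inventory. In the unique optimal solution, one product has at least $2^{N-2}$ entry times.*

*Proof.* Take all $b_k=1$ and any test value. Fix $e=e_S$. We show that $I_N^*$ is positive at $e-c_N$ and vanishes somewhere in $[e,e+3c_N]$. This suffices, because the windows in Corollary 1 are disjoint.

During the elastic phase, $v_N(t)=-(h_N-\sigma_S)(e-t)$. Hence $I_N(e-c_N)\ge c_N^2/L$. Lemma 7 gives $|I_N^*-I_N|\le12\nu<c_N^2/L$, which proves the positivity.

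Suppose that $I_N^*>0$ on all of $[e,e+3c_N]$. The first three functions in (10) are at most $\varepsilon c_N$ in absolute value outside a set of measure at most $48\nu^2/(\varepsilon c_N)^2<c_N/2$. Choose sets $E\subset[e,e+c_N]$ and $E'\subset[e+2c_N,e+3c_N]$ of equal positive measure that avoid this set.

On $E$, lower $u_N^*$ by a small constant and raise $u_0^*$ and $d_0^*$ by the same constant. On $E'$, do the reverse. Total production and $I_0^*$ are unchanged, and $I_N^*$ remains nonnegative, so the new policy is feasible.

The change saves at least $h_Nc_N$ in holding cost per unit shifted. On $E\cup E'$ we have $v_N=0$, so the marginal profit

$$
R_0'(d_0^*)-f_0'(u_0^*)+f_N'(u_N^*)
$$

is within $2\varepsilon c_N$ of $\bar\eta+\Lambda+y(t)$. By Lemma 5, it is within $11\varepsilon c_N$ of a constant. The first-order gain per unit is thus at least $(h_N-22\varepsilon)c_N>0$, contradicting optimality. □

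**Theorem 2.** *The following problem is #P-hard under polynomial-time Turing reductions: given a simple instance of $P$ and an integer $k$ in unary, compute its optimal profit within $2^{-k}$. This holds for nominal instances, and for robust instances with $\hat\alpha_i=1$ and $\Gamma_i(t)=t/2$.*

*Proof.* Given $b_2,\dots,b_{N-1}$ and $j$, compute $V(h)$ within $\nu^2$ for the four values $h_j^\pm$ and $h_b^\pm$. The instances and the required number of digits have polynomial size.

By (9), each result determines $G(h)-V_0/\nu$ within $5\nu$. We thus know the difference quotients in (7), for $j$ and for $b$, within $40\nu/\delta=40\theta$. Subtracting them removes $M_0$ and gives $c_N^2Z_j/2$ within $2(L+40)\theta$. This error is less than $c_N^2/4$, because $\theta=L^{-10}c_N^2$. Rounding yields $Z_j$. □

**Theorem 3.** *Take any of the robust instances $P(h)$ used above and set $\hat\alpha_i=D_i=0$, leaving all other data unchanged. The resulting nominal problem can be solved product by product, and its optimal solution has exactly one entry time.*

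*Proof.* Ignore the capacity constraint. For each product, let $\bar d_i$ maximize $R_i(d)-f_i(d)$, and put $\bar Q_i=f_i'(\bar d_i)>0$. Then $\bar d_0=4$, and $0<\bar d_n<2$ for $n\ge1$. For $i\ne1$, the policy $u_i=d_i=\bar d_i$ holds no inventory. It is optimal by the duality bound in the proof of Lemma 7, with $\eta=0$ and $Q_i=\bar Q_i$.

For product 1, put

$$
Q_1(t)=\min\{\bar Q_1,\ \xi-h_1(2-t)\},
$$

and let $u_1,d_1$ maximize the corresponding terms of $\mathcal L$ within their bounds. Then $u_1\le\bar d_1\le d_1$, with $u_1=d_1$ exactly where $Q_1=\bar Q_1$.

The total depletion $\int(d_1-u_1)$ is continuous in $\xi$. It is at least $4$ for $\xi=0$ and is zero for large $\xi$. Choose $\xi>0$ so that it equals $c_1$. The inventory then runs out exactly once, and the duality bound is again attained.

Total production is at most $4+2(N+1)\le\frac52(N+2)=K$. The policy is therefore also optimal with the capacity constraint. □

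**Remark.** Discretization has a polynomial guarantee at moderate precision. Average the optimal controls over each of $M$ equal periods. With constant data this preserves feasibility, and by concavity it does not reduce revenue net of production cost. Holding costs increase by at most $T^2\sum_ih_i(K+\alpha_i+D_i)/M$, which is $O(N/M)$ for our instances. For a simple instance, the best piecewise constant policy solves a convex quadratic program, and this takes time polynomial in $M$ and the input size [10]. Theorem 2 shows that the resulting polynomial dependence on the reciprocal of the error cannot be made polylogarithmic, by any method, unless $\mathrm{FP}=\#\mathrm P$.

## 7 Conclusion

One shared capacity is enough to make continuous time pricing and inventory control intractable at high precision, even with constant coefficients and a strictly concave objective. The difficulty comes from anticipation: each stock that runs out moves the price of capacity and gives the cheaper products a new reason to hold stock. Protection against demand uncertainty can start this process in a system whose nominal solution is elementary.

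Three questions remain outside our results. The construction needs costs with several quadratic pieces, so purely quadratic costs, as in the numerical example of [1], are not covered. It needs widely separated scales, so well-conditioned instances may be easier. Finally, Theorem 2 concerns the optimal profit, and we do not know whether evaluating the optimal price at a single given time is also hard.
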